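# Steering on Compact Semisimple Lie Groups within a Polynomial Factor of the Worst-Case Minimum Time: An Embedded Sequential Convex Programming Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential convex programming (SCP) can plan on a manifold by linearizing in an ambient Euclidean space. Its standard guarantees either assume that the subproblems are feasible or allow an infeasible limit, and they do not say how long the horizon must be. We address both issues for right-invariant control-affine systems with drift and box-bounded inputs on compact connected semisimple matrix groups, under the Lie rank condition. We prove that the worst-case minimum time equals $\lambda^{-1/2}$ up to factors polynomial in the matrix size and the number of inputs, where $\lambda$ is the smallest eigenvalue of an explicit matrix. At such a horizon, we start a variant of embedded SCP from a randomly dithered straight line. With high probability and for all goals at once, every subproblem is feasible and the iterates converge quadratically to a trajectory that ends exactly at the goal. One run suffices for a simple group, and one run per simple factor in general. Given logarithms on the group, the work in the real-number model is polynomial in the dimensions and the worst-case minimum time. The main new tool is a random input that spreads ballistically rather than diffusively.

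## I. Introduction

SCP computes trajectories by repeatedly linearizing the dynamics and solving a convex problem. Bonalli, Bylard, Cauligi, Lew and Pavone [1] carried it over to manifolds. Their embedded method (E-SCP) linearizes in the ambient space, can start from a straight line on the manifold, and relies on the dynamics to bring the iterates back to the manifold. Lie groups are their main motivation, and they list free final times and the use of Lie theory as future work.

The analysis in [1], like the later one in [2], assumes that every subproblem is feasible. For underactuated systems this hides much of the difficulty. The linearization along a simple guess is often uncontrollable, and the horizon may be too short for any solution to exist. Penalizing the dynamics [3] makes the subproblems feasible, but the limit may then be infeasible. Two questions remain: how long must the horizon be, and does the method then find a trajectory?

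Both questions have a history. Controllability on compact groups is classical [4]. Linearizing along a generic or random input goes back to Coron [5] and Sontag [6], and is used on unitary groups in [7], without polynomial bounds. For variational quantum algorithms, global convergence is known if local surjectivity and termination are assumed [8], or for an ansatz interleaved with Haar-random unitaries [9]. The Solovay–Kitaev algorithm starts from a net whose size is exponential in the dimension [10]. As for the horizon, quadratic symmetries characterize controllability [11], and symmetries yield lower bounds on time [12]. Upper bounds are known for special or generic families of systems [13]–[15]. We know of no earlier polynomial-time method that steers every controllable system of the class above within a dimensional factor of the worst-case minimum time.

Our approach uses two embeddings. The matrix embedding carries the SCP iterates. A second one, given by quadratic forms on the Lie algebra, is used to design the initial input. A memoryless random input mixes in the second embedding on the time scale $1/\lambda$, the square of what we want. We instead bias the input by an auxiliary point on a sphere, so that the density of this point stays exactly affine and moves at constant speed. The construction draws on lifted Markov chains [16] and on Dacorogna–Moser transport [17].

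*Statement of Contributions:* For the systems described in the abstract, the contribution is threefold.

1. We construct a random input that mixes in time $\lambda^{-1/2}$, up to polynomial factors (Lemma 2).
2. On simple groups, we prove that E-SCP started from this input and a straight line reaches every goal with high probability, with no feasibility assumption (Theorem 3).
3. On all semisimple groups, we determine the worst-case minimum time up to polynomial factors and attain that bound algorithmically (Theorem 4 and Corollary 5).

A diameter bound for invariant metrics follows as well (Corollary 6).

The results have limits. They concern first-order invariant systems without obstacles, so Euler's rigid-body equations are not covered. Time is the only cost considered. The exponents and constants are far too large for practical tuning, and we report no experiments.

*Structure of the Paper:* Section II formulates the problem and the convex subproblems. Section III gives the algorithms and their guarantees. Section IV discusses a geometric consequence and the role of semisimplicity, and Section V concludes. The longer proofs are in the Appendix.

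*Notation:* We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms, and $\|\cdot\|_p$ for $L^p$ norms in time. The operator $\phi\otimes\phi$ maps $\zeta$ to $\langle\phi,\zeta\rangle\phi$. A *step control* is constant on each interval $[i,i+1)$, $i\in\mathbb N$. Haar measure is normalized, and $C$ denotes absolute constants.

## II. Problem Formulation and Sequential Convex Programming on Lie Groups

### A. The Minimum-Time Problem

Let $G\subseteq SO(N)$ be a closed connected subgroup, with Lie algebra $\mathfrak g$ of dimension $n\ge1$. Given $F_0,\dots,F_m\in\mathfrak g$, set $B(u)=\sum_{j=1}^m u^jF_j$ and $F(u)=F_0+B(u)$. We study

$$\dot X=F(u)X,\qquad X(0)=I,\qquad u(t)\in U=[-1,1]^m. \tag{1}$$

Problem (**OCP**) is to reach a goal $X_f\in G$ in the least time $T^*(X_f)$. The worst-case minimum time is $D=\sup_{X_f}T^*(X_f)$. We assume:

- $(A_1)$ $\mathfrak g=\mathfrak g_1\oplus\dots\oplus\mathfrak g_\ell$ is a sum of non-abelian simple ideals.
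- $(A_2)$ $F_0,\dots,F_m$ generate $\mathfrak g$.
- $(A_3)$ $\|F(u)\|\le1$ for all $u\in U$.

Assumption $(A_2)$ is necessary for controllability, and $(A_3)$ only fixes the unit of time.

Let $\Pi$ and $\Pi_a$ be the orthogonal projections onto $\mathfrak g$ and $\mathfrak g_a$. Let $G_a\subseteq G$ be the compact connected subgroup with Lie algebra $\mathfrak g_a$, and put

$$n_a=\dim\mathfrak g_a,\qquad \beta_a^2=\sum_{j=1}^m|\Pi_aF_j|^2.$$

Fix $L\ge1$ such that every element of every $G_a$ equals $e^\xi$ for some $\xi\in\mathfrak g_a$ with $|\xi|\le L$.

One can always take $L=2\pi N^{3/2}$. Indeed, $\xi$ can be taken conjugate to a point of the fundamental alcove, where all roots have modulus at most $2\pi$. The weights of an irreducible subrepresentation of $\mathbb C^N$ sum to zero and are linked by chains of fewer than $N$ roots. Hence $\|\xi\|\le2\pi N$.

As a running example, take a spinning body with one actuator, described by unit quaternions acting on $\mathbb R^4$:

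$$(\textbf{Ex})\qquad \dot q=\tfrac12(\alpha\,\mathbf i+u\,\mathbf k)\,q,\qquad |u|\le1,\quad 0<\alpha\le1 .$$

It satisfies $(A_1)$–$(A_3)$. Yet its linearization along $u=0$ is uncontrollable at every horizon, because it moves only in the plane spanned by $\mathbf j$ and $\mathbf k$.

### B. A Second Embedding and a Speed Limit

The group acts orthogonally on the symmetric operators of $\mathfrak g$ by $\pi(g)Q=\mathrm{Ad}_gQ\,\mathrm{Ad}_g^{-1}$. The eigenspaces of an invariant operator are ideals. Hence the Haar average of $Q$ is

$$\int_G\pi(g)Q\,dg=\sum_a\frac{\operatorname{tr}(\Pi_aQ)}{n_a}\,\Pi_a. \tag{2}$$

Let $V$ be the space of operators with zero average, and let $\nu=\dim V\le n^2$. The skew operators $\mathsf F_jQ=[\operatorname{ad}F_j,Q]$ generate the action on $V$. For $u\in U$, the operator $\mathsf F(u)=\mathsf F_0+\sum_ju^j\mathsf F_j$ has norm at most $4$. Define

$$\lambda=\min_{Q\in V,\ |Q|=1}\ \sum_{j=0}^m|\mathsf F_jQ|^2. \tag{3}$$

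This is the smallest eigenvalue of $-\sum_j\mathsf F_j^2$ on $V$. In (**Ex**) it is of order $\alpha^2$.

The next lemma is a version of the usual comparison between diameter and spectral gap; see [12], [19].

**Lemma 1 (Speed Limit).** *Under $(A_1)$–$(A_3)$, we have $0<\lambda\le32m$ and $\lambda\le16\beta_a^2$ for every $a$. Moreover $D\ge1/\sqrt{m\lambda}$, and the goals with $T^*(X_f)<t$ have Haar measure at most $2t\sqrt{m\lambda}$.*

*Proof.* By $(A_2)$, an operator annihilated by all $\mathsf F_j$ is invariant, so $\lambda>0$. Each $\mathsf F_j$ has norm at most $4$, so $\lambda\le16(m+1)\le32m$.

Choose a unit vector $H\in\mathfrak g_a$ commuting with $\Pi_aF_0$. Then $Q=H\otimes H-\Pi_a/n_a$ is a nonzero element of $V$. It satisfies $\mathsf F_0Q=0$ and $|\mathsf F_jQ|\le4|\Pi_aF_j||Q|$. Thus $\lambda\le16\beta_a^2$.

Now let $Q$ attain (3). Along any trajectory, $\frac{d}{dt}\pi(X)^{-1}Q=-\pi(X)^{-1}\mathsf F(u)Q$. Therefore

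$$|\pi(X(t))Q-Q|\le t\sqrt{(m+1)\lambda}\le t\sqrt{2m\lambda}.$$

The Haar average of $|\pi(g)Q-Q|^2$ is $2$, which gives the bound on $D$.

The orbit of $Q$ is connected, so for any $\eta>0$ it has points at each distance $2\eta i\le\sqrt2$ from $Q$, $i=0,1,\dots$. The open balls of radius $\eta$ around these points are disjoint, and their preimages in $G$ have equal measure. Each therefore has measure at most $\sqrt2\,\eta$. Take $\eta=t\sqrt{2m\lambda}$. ∎

### C. The Convex Subproblems

Fix an integer horizon $T$ and a step control $u_0$ with values in $U/2$. Let $Y$ be its trajectory. Choose $\xi\in\mathfrak g$ with $X_f=Y(T)e^\xi$, and initialize with

$$X_0(t)=Y(t)\,e^{t\xi/T}. \tag{4}$$

This curve is a straight line in the frame that moves with $Y$. It joins $I$ to $X_f$, but in general violates (1).

Given $(X_k,u_k)$, we linearize (1) in $\mathbb R^{N\times N}$ and minimize over step controls $u$:

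$$(\textbf{LEOCP})_k\quad\begin{cases}\min\ \|u-u_k\|_2^2\\ \dot X=F(u_k)X+B(u-u_k)X_k,\qquad X(0)=I,\\ \Pi\big(X_f^\top X(T)\big)=0,\qquad \|u-u_k\|_\infty\le2^{-k-2},\\ \|X-X_0\|_2\le\Delta\sqrt T\qquad\text{(only for }k=0).\end{cases}$$

Its solution is $(X_{k+1},u_{k+1})$. This is a strictly convex program in $mT$ variables.

As in [1], the linearized dynamics are hard constraints, and membership in $G$ is neither enforced nor restored by projection. Unlike [1], we minimize the size of the step and use hard trust regions. The radii $2^{-k-2}$ sum to $1/2$, so every $u_k$ takes values in $U$.

## III. Algorithm Overview and Theoretical Guarantees

### A. A Ballistic Dither

Let *letter* $0$ denote the input $u=0$ held for one time unit. For $j\ge1$, let letter $j$ denote the input $u=e_j/2$ held for one time unit. The letters act on $V$ by $\mathsf G_0=e^{\mathsf F_0}$ and $\mathsf G_j=e^{\mathsf F_0+\mathsf F_j/2}$. Put

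$$\Theta=\sum_{j=0}^m(\mathsf G_j-I)(\mathsf G_j-I)^\top,\qquad \tau=\big\lceil14\,m^{3/2}\lambda^{-1/2}\big\rceil .$$

**Algorithm 1 (One block of the dither).**

1. Apply $u=0$ for $\tau$ time units. We call this the *coast*.
2. Draw $y_0$ and $z$ independently and uniformly from the unit sphere of $V$.
3. Set $w_i=\dfrac{i}{4\tau}z$ and $f_j=\dfrac{m+1}{4\tau}(\mathsf G_j-I)^\top\Theta^{-1}z$.
4. For $i=0,\dots,\tau-1$, draw $j$ uniformly from $\{0,\dots,m\}$. With probability
$$\frac{1/2+\langle f_j,y_i\rangle}{1+\langle w_i,y_i\rangle},$$
apply letter $j$ and set $y_{i+1}=\mathsf G_jy_i$. Otherwise set $y_{i+1}=y_i$, and no time elapses.

A block lasts between $\tau$ and $2\tau$ time units. Let $\gamma\in G$ be its endpoint when it is started from $I$.

**Lemma 2 (Ballistic Mixing).** *Under $(A_1)$–$(A_3)$, Algorithm 1 is well defined, and $\|\mathbb E\,\pi(\gamma)\|\le e^{-1/(32\nu^3)}$ on $V$.*

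*Proof.* We first check the probabilities in line 4. For $|\theta|\le4$ we have $|e^{\mathrm i\theta}-1|^2\ge\theta^2/5$. Hence, for $Q\in V$,

$$5\langle Q,\Theta Q\rangle\ge|\mathsf F_0Q|^2+\sum_{j=1}^m|(\mathsf F_0+\mathsf F_j/2)Q|^2\ge\frac1{9m}\sum_{j=0}^m|\mathsf F_jQ|^2 .$$

The second step uses $|\mathsf F_jQ|^2\le8|(\mathsf F_0+\mathsf F_j/2)Q|^2+8|\mathsf F_0Q|^2$. Thus $\Theta\succeq\lambda I/(45m)$, and

$$\sum_j|f_j|^2=\Big(\frac{m+1}{4\tau}\Big)^2\langle z,\Theta^{-1}z\rangle\le\frac1{16}.$$

Also $|w_i|\le1/4$. In line 4 the numerator therefore lies in $[1/4,3/4]$, and the denominator is at least $3/4$.

We claim that, given $z$, the point $y_i$ has density $1+\langle w_i,y\rangle$ with respect to the uniform measure. This holds for $i=0$. Suppose it holds for $i$. Given the draw $j$, the accepted mass has density $1/2+\langle f_j,y\rangle$, which the rotation $\mathsf G_j$ turns into $1/2+\langle\mathsf G_jf_j,y\rangle$. The rejected mass has density $1/2+\langle w_i-f_j,y\rangle$. Averaging over $j$, we find that $y_{i+1}$ has density

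$$1+\Big\langle w_i+\frac1{m+1}\sum_j(\mathsf G_j-I)f_j,\ y\Big\rangle=1+\langle w_{i+1},y\rangle .$$

This proves the claim. In particular, $\mathbb E[y_\tau\mid z]=z/(4\nu)$.

Write $\gamma=\omega e^{\tau F_0}$, so that $y_\tau=\pi(\omega)y_0$. Fix a unit vector $Q\in V$ and let $\bar Q=\mathbb E\,\pi(\omega)^\top Q$. Since $\mathbb E[y_0\mid z]=0$ and $|y_0|=1$,

$$\frac1{4\nu^2}=\mathbb E\,\langle z,Q\rangle\langle Q,y_\tau\rangle=\mathbb E\,\langle z,Q\rangle\langle\pi(\omega)^\top Q-\bar Q,\,y_0\rangle\le\frac{\sqrt{1-|\bar Q|^2}}{\sqrt\nu}.$$

The last step is the Cauchy–Schwarz inequality. Hence $|\bar Q|^2\le1-1/(16\nu^3)$. The deterministic factor $e^{\tau F_0}$ does not change the norm. ∎

### B. Convergence on Simple Groups

Fix a failure probability $\delta\in(0,1)$, and set

$$K=12\sqrt n,\qquad \Delta=\frac1{2000K^3L},\qquad M=\lceil34000K^5L^3\rceil, \tag{5}$$

$$h=\lceil32\nu^3\ln(5n)\rceil,\qquad T_0=\lceil256\,nhM\tau\ln(nM/\delta)\rceil .$$

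None of these numbers requires knowledge of $D$. By Lemma 1, $\tau\le20m^{3/2}\lambda^{-1/2}$ and

$$T_0\le C\,m^{3/2}n^{10}L^3\ln(nL/\delta)\,\lambda^{-1/2}\le C\,m^2n^{10}L^3\ln(nL/\delta)\,D. \tag{6}$$

**Algorithm 2 (Dithered E-SCP).**

1. Concatenate independent blocks from Algorithm 1. Let $u_0$ be the restriction of this input to $[0,T]$.
2. Choose $\xi\in\mathfrak g$ with $e^\xi=Y(T)^\top X_f$ and $|\xi|\le L$. Define $X_0$ by (4).
3. Solve $(\textbf{LEOCP})_k$ for $k=0,1,2,\dots$.

Let $\Phi_k$ denote the true trajectory of (1) under $u_k$.

**Theorem 3 (Convergence Theorem).** *Assume $(A_1)$–$(A_3)$ with $\mathfrak g$ simple, and let $T\ge T_0$ be an integer. With probability at least $1-\delta$, the following statements hold for all goals $X_f\in G$ and all choices of $\xi$ in line 2:*

1. *Every problem $(\textbf{LEOCP})_k$ is feasible.*
2. *The iterates converge uniformly to a solution $(X_\infty,u_\infty)$ of (1), with $X_\infty(t)\in G$ and $X_\infty(T)=X_f$.*
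3. *For $k\ge1$, both $\|X_k-\Phi_k\|_\infty$ and $|\Phi_k(T)-X_f|$ are at most $10^{-2^k}$.*

The proof is in Appendices A–C. For (**Ex**), the theorem gives success at a horizon of order $1/\alpha$, which is the optimal order by Lemma 1.

### C. Minimum Time on Semisimple Groups

On a semisimple group, the inputs may act far more strongly on some factors than on others. We then steer the factors one at a time, beginning with the weakest.

**Theorem 4 (Minimum-Time Theorem).** *Assume $(A_1)$–$(A_3)$.*

1. *The worst-case minimum time satisfies*
$$\frac1{\sqrt{m\lambda}}\le D\le\frac{C\,m^{3/2}n^{11}L^3\ln(nL)}{\sqrt\lambda}.$$
2. *With probability at least $1-\delta$, one dither on $[0,T_0]$ and $\ell$ runs of E-SCP produce, for every goal, an admissible step control that reaches it exactly at time $\ell T_0$. Stopping each run after $k\ge1$ iterations leaves an error of at most $\ell^2\,10^{-2^k}$.*
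3. *Let $\rho=C\,m^2n^{11}L^3\ln(nL/\delta)$. Then $\ell T_0\le\rho D$. For every $\varepsilon>0$, we also have $\ell T_0\le(2\rho/\varepsilon)\,T^*(X_f)$ for all goals outside a set of Haar measure at most $\varepsilon$.*

The proof is in Appendix D. Since $n\le N^2$ and one may take $L=2\pi N^{3/2}$, all the factors are polynomial in $N$ and $m$.

**Corollary 5 (Complexity).** *Assume $(A_1)$–$(A_3)$. Count real arithmetic, matrix exponentials, eigendecompositions and uniform samples as elementary operations. Suppose that logarithms on $G$, and logarithms of norm at most $L=2\pi N^{3/2}$ on its simple factors, are available. Then, with probability at least $1-\delta$, an admissible control of duration at most $\rho D$ that ends within $\varepsilon<1/10$ of the goal is found in a number of operations polynomial in $N$, $m$, $D$, $\log(1/\delta)$ and $\log\log(1/\varepsilon)$.*

*Proof.* Appendix B constructs a feasible step for each subproblem by linear algebra. It uses the minimizer only through its feasibility and the norm bound of that step. The explicit steps may therefore replace the minimizers.

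The curve $X_0$ solves $\dot X_0=F(u_0)X_0+X_0\xi/T$. Hence $X_0,\dots,X_k$ and any candidate $X$ jointly solve a linear system of polynomial size, with constant coefficients on each unit interval. All the data are thus obtained from matrix exponentials. Theorem 4 bounds the number of iterations. ∎

For $SO(N)$ and the special unitary groups, the required logarithms come from an eigendecomposition. We do not analyze rounding errors.

## IV. Discussion

### A. Diameter and Spectral Gap

**Corollary 6.** *For every compact connected semisimple Lie group $G$ there is a constant $C_G$ with the following property. Every invariant Riemannian or bracket-generating sub-Riemannian metric on $G$ satisfies $\lambda_1\operatorname{diam}^2\le C_G$, where $\lambda_1$ is the spectral gap of its (sub-)Laplacian.*

*Proof.* Fix a faithful orthogonal representation. After inversion, the metric is right-invariant, with an orthonormal frame $F_1,\dots,F_m$ and $m\le n$. Take $F_0=0$. The claim is scale-invariant, so we may assume $(A_3)$. Then $\operatorname{diam}\le\sqrt m\,D$.

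If $Q$ attains (3), then $g\mapsto\langle Q,\pi(g)Q\rangle$ is an eigenfunction with eigenvalue $\lambda>0$. Hence $\lambda_1\le\lambda$. Now apply Theorem 4. ∎

Li [19] proved the reverse inequality for homogeneous Riemannian manifolds. The upper bound was conjectured for invariant Riemannian metrics on all compact Lie groups by Eldredge, Gordina and Saloff-Coste [20], who proved it for $SU(2)$. See [21] for partial results. We record it as a consequence and make no claim of priority.

### B. The Role of Semisimplicity

An analogue of Corollary 5 for general tori would have consequences for lattice problems. Let $A$ be an $r\times p$ matrix with entries in $\{0,\dots,q-1\}$. Suppose that every $y\in\mathbb Z_q^r$ equals $Az$ for some $z\in\{0,1\}^p$. This holds for most $A$ when $q$ is prime and $p\ge2r\log_2q$ [22].

On $(\mathbb R/\mathbb Z)^{p+r}$, embedded by planar rotations, consider

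$$\dot\vartheta=c\,u,\qquad \dot\theta=c\,(Au+u')/q,\qquad c=\frac1{2\pi(p+1)},$$

with $u$ and $u'$ in unit boxes. To reach $(\vartheta,\theta)$ with $\vartheta\in[0,1)^p$, write $q\theta-A\vartheta=y+z'$ with $y$ integer and $z'\in[0,1)^r$. Then choose $c\int u=\vartheta+z$ and $c\int u'=z'$. This shows that $D\le2/c$.

On the other hand, a control reaching $(0,y/q)$ at time $T$ gives integer vectors $z=c\int u$ and $z'=c\int u'$. They satisfy $Az+z'\equiv y\pmod q$, and their entries are at most $cT$ in absolute value. For polynomial $T$ and superpolynomial $q$, this is the inhomogeneous short integer solution problem, which is believed to be hard [22]. The reduction is evidence that $(A_1)$ cannot simply be dropped, though it is not an unconditional impossibility proof.

## V. Conclusions

For invariant systems on compact semisimple groups, one eigenvalue determines the worst-case minimum time up to polynomial factors. A suitably initialized E-SCP attains this bound with high probability, and the feasibility of its subproblems becomes a conclusion.

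Three questions remain open here. The first is the best dependence on the dimension. The second is whether a similar ratio can be achieved for every individual goal. The third is whether the ballistic dither extends to second-order mechanical systems and to groups of rigid motions.

## Appendix

The proof of Theorem 3 has two steps. We first show that the dither makes the linearization uniformly controllable on each of $M$ time windows. We then show that this property forces the embedded iterates to converge.

Split $[0,T]$ into $M$ *windows* $J$ with integer endpoints and lengths in $[T/(2M),\,2T/M]$. Define their Gramians by

$$W_J=\sum_{[i,i+1]\subseteq J}\ \sum_{j=1}^m\phi_{ij}\otimes\phi_{ij},\qquad \phi_{ij}=\int_i^{i+1}Y^\top F_jY\,dt\in\mathfrak g .$$

### A. Controllability along the Dither

Let $s_a=\beta_a^2/n_a$ and $S=\sum_as_a\Pi_a$. By (2), $S$ is the Haar average of $\sum_{j\ge1}F_j\otimes F_j$. It is positive definite by Lemma 1.

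**Lemma 7.** *Assume $(A_1)$–$(A_3)$ and $T\ge T_0$. With probability at least $1-\delta$, every window satisfies*

$$W_J\succeq|J|\,S/64. \tag{7}$$

*Proof.* Normalize all Gramians by $W\mapsto S^{-1/2}WS^{-1/2}$. This map commutes with $\pi$.

Let $\Gamma$ be the normalized Gramian of a coast started from $I$. Its vectors are $S^{-1/2}\mathrm{Ad}_{e^{-iF_0}}\Psi F_j$ for $0\le i<\tau$, where

$$\Psi=\int_0^1e^{-t\operatorname{ad}F_0}\,dt .$$

The operator $\Psi$ preserves each ideal. Since $\|\operatorname{ad}F_0\|\le2$, its singular values lie in $[\sin1,1]$. Hence $\operatorname{tr}\Gamma\le\tau n$. By (2) and $\sin^21>0.7$, the Haar average of $\Gamma$ is at least $0.7\tau I$.

Suppose a block starts at $Y_*$, and condition on all earlier blocks. The coast that comes $i$ blocks later has expected normalized Gramian $\pi(Y_*)^{-1}\mathcal P^i\Gamma$, where $\mathcal P=\mathbb E\,\pi(\gamma)^{-1}$. The operator $\mathcal P$ fixes invariant operators and contracts $V$ as in Lemma 2. For $i\ge h$, this expectation is therefore at least

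$$\big(0.7\tau-\tau n\,e^{-h/(32\nu^3)}\big)I\succeq\tfrac{\tau}{2}I .$$

Let $\Sigma$ be the sum of the normalized Gramians of $2h$ consecutive coasts, and put $\sigma=2h\tau n$. Then

$$0\preceq\Sigma\preceq\sigma I,\qquad \mathbb E[\Sigma\mid\text{earlier blocks}]\succeq\frac{\sigma}{4n}I .$$

Since $e^{-x}\le1-x/2$ on $[0,1]$, the conditional expectation of $e^{-\Sigma/\sigma}$ is at most $(1-\frac1{8n})I$.

We now follow Ahlswede and Winter [18]. The Golden–Thompson inequality states that $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ for symmetric $A$ and $A'$. Apply it successively to $p$ consecutive groups of $2h$ blocks. The sum $W$ of their matrices $\Sigma$ then satisfies $\mathbb E\operatorname{tr}e^{-W/\sigma}\le ne^{-p/(8n)}$. By Markov's inequality,

$$\Pr\big(\lambda_{\min}(W)\le ph\tau/8\big)\le ne^{-p/(16n)}. \tag{8}$$

Fix a window $J$. A block starts within its first $2\tau$ time units. The index of the first such block is determined by the earlier blocks, so the blocks from there on are still independent and identically distributed. Each group lasts at most $4h\tau$. Since $|J|\ge16h\tau$, the window contains

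$$p=\Big\lfloor\frac{|J|-2\tau}{4h\tau}\Big\rfloor\ge\frac{|J|}{8h\tau}$$

full groups. By (8), inequality (7) fails with probability at most $ne^{-|J|/(128nh\tau)}\le\delta/M$. A union bound over the windows finishes the proof. ∎

### B. Convergence of the Embedded Iterates

The next statement is deterministic. It does not use $(A_1)$–$(A_3)$, and its constants do not depend on $N$.

**Proposition 8.** *Let $G\subseteq SO(N)$ be closed and connected, and put $\beta^2=\sum_{j\ge1}|F_j|^2$. Let $K\ge8$ and $L\ge1$, and define $\Delta$ and $M$ from them as in (5). Suppose that $T\ge M$, that $\beta T\ge132K^3L^2$, and that a step control $u_0$ with values in $U/2$ satisfies*

$$W_J\succeq|J|\,\beta^2K^{-2}I\quad\text{on every window.}$$

*Then statements 1–3 of Theorem 3 hold for $X_f=Y(T)e^\xi$ whenever $\xi\in\mathfrak g$ and $|\xi|\le L$.*

*Proof.* Write $\tilde B(d)=Y^\top B(d)Y$, so that $|\tilde B(d)|\le\beta|d|$. Write $Z(t)=e^{t\xi/T}$.

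For $\zeta\in\mathfrak g$, let $R_J\zeta$ be the step control supported in $J$ whose $j$-th component on $[i,i+1)$ is $\langle\phi_{ij},W_J^{-1}\zeta\rangle$. Then $\int_J\tilde B(R_J\zeta)\,dt=\zeta$, and

$$\beta\|R_J\zeta\|_1\le K|\zeta|,\qquad \beta\|R_J\zeta\|_2\le\frac{K|\zeta|}{\sqrt{|J|}},\qquad \beta\|R_J\zeta\|_\infty\le\frac{K^2|\zeta|}{|J|}. \tag{9}$$

Let $d_k=u_{k+1}-u_k$, and let $r_k=\|\dot X_k-F(u_k)X_k\|_1$ be the defect. The linearized dynamics give

$$\dot X_{k+1}-F(u_{k+1})X_{k+1}=-B(d_k)(X_{k+1}-X_k). \tag{10}$$

Since $\Phi_k$ is orthogonal, variation of constants gives $\|X_k-\Phi_k\|_\infty\le r_k$.

*Step 1: the first subproblem.* For a step $d=u-u_0$, write $X-X_0=YE$. Then

$$\dot E=(\tilde B(d)-\xi/T)Z,\qquad E(0)=0 .$$

Because $\Pi I=0$, the terminal constraint reads $\Pi(e^{-\xi}E(T))=0$.

First take $d'=\sum_JR_J(|J|\xi/T)$. By (9),

$$\beta\|d'\|_2\le KL/\sqrt T,\qquad \beta\|d'\|_\infty\le K^2L/T .$$

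The primitive $H(t)=\int_0^t(\tilde B(d')-\xi/T)$ vanishes at the ends of every window, so $|H|\le4KL/M$. Integrating by parts, the corresponding error $E'=HZ-\int H\dot Z$ satisfies $|E'|\le8KL^2/M$.

Next we correct the terminal condition on the last window $J$. There $|Z-e^\xi|\le2L/M$. The linear map

$$\zeta\mapsto\Pi\Big(e^{-\xi}\int_J\tilde B(R_J\zeta)Z\,dt\Big)$$

therefore differs from the isometry $\zeta\mapsto e^{-\xi}\zeta e^\xi$ by at most $2KL/M\le1/2$ in norm. Hence some $\zeta$ with $|\zeta|\le16KL^2/M$ makes $d=d'+R_J\zeta$ satisfy the terminal constraint. By (9) and (5), this step obeys

$$\|E\|_\infty\le\frac{17K^2L^2}{M}\le\Delta,\qquad \|d\|_\infty\le\frac{33K^3L^2}{\beta T}\le\frac14,\qquad \beta\|d\|_2\le\frac{2KL}{\sqrt T}.$$

So $(\textbf{LEOCP})_0$ is feasible. Its solution satisfies $\beta\|d_0\|_2\le2KL/\sqrt T$ and $\|E\|_2\le\Delta\sqrt T$. Consequently,

$$r_1\le2KL\Delta=\frac1{1000K^2},\qquad \|X_1-X_0\|_\infty^2\le2\|E\|_2\|\dot E\|_2\le2(2K+1)L\Delta\le\frac1{400K^2}. \tag{11}$$

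The first bound uses (10).

*Step 2: the later subproblems.* Put $\epsilon_k=10K^2r_k$. We prove by induction that, for $k\ge1$,

$$\epsilon_k\le10^{-2^k},\qquad \|X_k-X_0\|_\infty\le\frac1{20K}+\frac1{2K}\sum_{1\le i<k}\epsilon_i. \tag{12}$$

The case $k=1$ is (11). If (12) holds up to $k$, then both $X_k$ and $\Phi_k$ stay within $1/(12K)$ of $X_0$.

For a step $d=u-u_k$, the linearized dynamics have the solution

$$X(t)=\Phi_k(t)\Big(I+\int_0^t\Phi_k^\top B(d)X_k\Big). \tag{13}$$

The terminal constraint becomes $\Lambda_kd=-\Pi(X_f^\top\Phi_k(T))$, where

$$\Lambda_kd=\Pi\Big(X_f^\top\Phi_k(T)\int_0^T\Phi_k^\top B(d)X_k\,dt\Big).$$

The right-hand side of this constraint has norm at most $r_k$, because $X_k$ itself satisfies the terminal constraint.

In $\Lambda_k$, replace $X_k$, $\Phi_k(T)$ and $\Phi_k^\top$ in turn by $X_0$, $X_0(T)=X_f$ and $X_0^\top$. Each replacement changes the result by at most $\beta\|d\|_1/(12K)$. Thus

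$$\Big|\Lambda_kd-\int_0^TZ^\top\tilde B(d)Z\,dt\Big|\le\frac{\beta\|d\|_1}{4K}. \tag{14}$$

Let $t_J$ be the left end of $J$, and define

$$R\zeta=\sum_JR_J\Big(\frac{|J|}TZ(t_J)\,\zeta\,Z(t_J)^\top\Big).$$

The bounds (9) hold for $R$, with $T$ in place of $|J|$. Freezing $Z$ at $t_J$ on each window shows that

$$\Big|\int_0^TZ^\top\tilde B(R\zeta)Z\,dt-\zeta\Big|\le\frac{4KL}{M}|\zeta|\le\frac{|\zeta|}4 .$$

Together with (14), this gives $\|\Lambda_kR-I\|\le1/2$. Hence the terminal constraint has a solution $d=R\zeta$ with $|\zeta|\le2r_k$. It satisfies

$$\|d\|_\infty\le\frac{2K^2r_k}{\beta T}\le\epsilon_k\le2^{-k-2}.$$

So $(\textbf{LEOCP})_k$ is feasible. Its solution satisfies $\beta\|d_k\|_2\le2Kr_k/\sqrt T$, and therefore $\beta\|d_k\|_1\le2Kr_k$.

By (13) and $\|X_k(t)\|\le2$,

$$\|X_{k+1}-X_k\|_\infty\le r_k+4Kr_k\le5Kr_k=\frac{\epsilon_k}{2K}. \tag{15}$$

Then (10) gives $r_{k+1}\le10K^2r_k^2$, that is, $\epsilon_{k+1}\le\epsilon_k^2$. This closes the induction.

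*Step 3: the limit.* The increments of $u_k$ and $X_k$ are summable, so both sequences converge uniformly. Since $r_k\to0$, the limit $X_\infty$ is the trajectory of $u_\infty$ and lies in $G$. It also satisfies $\Pi(X_f^\top X_\infty(T))=0$.

The curve $\Xi=X_0^\top X_\infty$ lies in $G$, starts at $I$ and stays within $1/(12K)$ of $I$. Consider the set of times at which its principal logarithm belongs to $\mathfrak g$. This set contains $0$ and is closed. It is also open, because $\exp:\mathfrak g\to G$ is a local diffeomorphism at every $\zeta$ with $\|\zeta\|<\pi$. Therefore $\Xi(T)=e^\zeta$ for some $\zeta\in\mathfrak g$ with $\|\zeta\|<\pi$.

Let $\mathrm i\theta_1,\dots,\mathrm i\theta_N$ be the eigenvalues of $\zeta$. The terminal constraint gives

$$0=\langle\zeta,\Pi e^\zeta\rangle=\langle\zeta,e^\zeta\rangle=\sum_i\theta_i\sin\theta_i .$$

Hence $\zeta=0$, and $X_\infty(T)=X_f$. Finally, (12) and (15) yield

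$$|\Phi_k(T)-X_f|\le r_k+\frac1{2K}\sum_{i\ge k}\epsilon_i\le10^{-2^k}.\qquad∎$$

### C. Proof of Theorem 3

For simple $\mathfrak g$ we have $S=(\beta^2/n)I$. On the event (7), which does not depend on the goal, the Gramian hypothesis of Proposition 8 therefore holds with $K=12\sqrt n$.

By Lemma 1, $\beta\ge\sqrt\lambda/4$. Since $T\ge M\tau$, we obtain $\beta T\ge M\ge132K^3L^2$. Proposition 8 applies. ∎

### D. Proof of Theorem 4

Order the ideals so that $s_1\le\dots\le s_\ell$. Take $T=T_0$ and a dither satisfying (7).

The subgroups $G_b$ commute with one another. Every trajectory thus factors as $X=X_{[1]}\cdots X_{[\ell]}$, where $X_{[b]}\in G_b$ solves $\dot X_{[b]}=\Pi_bF(u)X_{[b]}$. Taking a logarithm of the goal, we likewise write $X_f=g_1\cdots g_\ell$ with $g_b\in G_b$. It suffices to steer each factor to $g_b$.

*One stage.* Fix $a$. Embed $G_1\times\dots\times G_a$ block-diagonally, repeating the $b$-th block $c_b=\lceil s_a/s_b\rceil$ times. Repetition only weights the Frobenius norm, so it adds no computational cost. We mark quantities in this embedding with a hat.

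On the $b$-th ideal, $\hat S$ equals $c_bs_b\in[s_a,2s_a]$. Hence

$$\beta_a^2\le\hat\beta^2=\operatorname{tr}\hat S\le2ns_a .$$

Inequality (7) says that, for every linear form $p$ on $\mathfrak g$,

$$\sum_{i,j}p(\phi_{ij})^2\ge\frac{|J|}{64}\int_G\sum_{j\ge1}p(\mathrm{Ad}_gF_j)^2\,dg .$$

This statement involves no inner product, and it passes to the quotient $\mathfrak g_1\oplus\dots\oplus\mathfrak g_a$. Therefore

$$\hat W_J\succeq\frac{|J|}{64}\hat S\succeq\frac{|J|\hat\beta^2}{128n}I\succeq|J|\hat\beta^2K^{-2}I .$$

As in Appendix C, the bound $\hat\beta\ge\sqrt\lambda/4$ gives $\hat\beta T\ge132K^3L^2$.

Since $c_a=1$, a vector $\xi\in\mathfrak g_a$ keeps its norm in this embedding. Applying Proposition 8 to such vectors, we obtain the following. One run of E-SCP on $[0,T_0]$ steers factor $a$ to any prescribed element of $G_a$. At the same time, it steers each factor $b<a$ to the dither's own endpoint $y_b=Y_{[b]}(T_0)$. The factors $b>a$ end at points that we do not control but can compute.

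*Concatenation.* Perform the stages $a=1,\dots,\ell$ in this order. Let $P_b^{(a)}$ be the endpoint of factor $b$ when the control of stage $a$ is applied from $I$. At stage $a$, prescribe

$$P_a^{(a)}=y_a^{-(\ell-a)}\,g_a\,\big(P_a^{(a-1)}\cdots P_a^{(1)}\big)^{-1}.$$

The right-hand side is known from the earlier stages. Every later stage contributes $y_a$ to factor $a$. By right invariance, the concatenated control takes this factor to

$$P_a^{(\ell)}\cdots P_a^{(1)}=g_a .$$

The goal is therefore reached at time $\ell T_0$.

If each run stops after $k$ iterations, each prescribed endpoint is met within $10^{-2^k}$. All the matrices are orthogonal, so these at most $\ell^2$ errors add. This proves statement 2.

For statement 1, take $\delta=1/2$. A dither satisfying (7) then exists, so $D\le\ell T_0$. The upper bound follows from (6) and $\ell\le n$, and the lower bound is Lemma 1. Statement 3 follows from (6) and Lemma 1, applied with $t=\varepsilon/(2\sqrt{m\lambda})$. ∎
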